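\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\phis}{\phi_{\boldsymbol\sigma}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Optimal Contraction Rates for Bayesian Ensembles\\ of Probabilistic Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probabilistic Bayesian additive regression trees (P-BART) smooth each tree with a density of fixed scale. Their posterior has been shown to contract on $H^s([0,1]^p)$, $1<s<2$, at a negative power of $\log\log n$. In this paper, we determine how fast it can contract, for every $s>0$, while the scale stays fixed. For Gaussian smoothing, the exact rate is $(\log\log n/\log n)^s$ with light-tailed leaf weights, and $(\log n/n)^{s/(2s+p+1)}$ with a suitable heavy-tailed prior on their variance. No prior on the trees and variances improves the latter rate as long as the weights are conditionally independent centered Gaussians. In contrast, correlating the weights through a roughness penalty gives the minimax rate $n^{-s/(2s+p)}$, adaptively and with no logarithmic factor. For general symmetric densities, we replace $\log\log n$ by $\log n$.
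\end{abstract}

\section{Introduction}

Bayesian additive regression trees (BART, \cite{bart}) describe a regression function as a sum of random piecewise constant functions. Near-minimax contraction rates are known for such ensembles under H\"older smoothness at most one \cite{rockova}, including anisotropic and piecewise versions of it \cite{jeong}.

Several smooth extensions have been proposed. Soft BART \cite{linero} replaces each split by a gating function whose bandwidth has a prior charging every neighborhood of zero. On H\"older classes of any order $s$, it contracts at the rate $n^{-s/(2s+p)}(\log n)^{s(p+1)/(2s+p)}$, and the proof uses bandwidths that vanish as $n$ grows. Probabilistic regression (PR) trees \cite{prtree} instead convolve a tree with a density that represents noise in the inputs. The scale $\boldsymbol\sigma$ of this noise is fixed. Alkhoury, Clausel, Devijver, Gaussier and Seiller \cite{source} introduced the corresponding Bayesian ensemble, P-BART. Their main result \cite[Theorem 4]{source}, derived through fractional posteriors \cite{bpy}, is contraction on $H^s([0,1]^p)$, $1<s<2$, at a negative power of $\log\log n$.

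Results for linear kernel methods leave the price of a fixed scale unclear. A fixed squared exponential process learns Sobolev functions only logarithmically \cite{vvz}. On the other hand, kernel ridge regression with the same kernel and an exponentially small penalty has polynomial rates \cite{dommel}, and minimax rates under conditions on the eigenfunctions \cite{lin}. These results concern a single kernel, whereas a forest chooses its own basis functions.

In this paper, we keep $\boldsymbol\sigma$ fixed and allow every $s>0$. We first improve $\log\log n$ to $\log n$ for all the symmetric densities considered in \cite{source} (Theorem~\ref{th:general}). We then turn to the Gaussian density, which is the one used in the experiments of \cite{source}, and obtain three results.
\begin{itemize}
\item The exact rate is $(\log\log n/\log n)^s$ for light-tailed weights. Suitable heavy tails change it to the polynomial rate $(\log n/n)^{s/(2s+p+1)}$ (Theorem~\ref{th:exact}).
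\item The extra dimension in this exponent is unavoidable for conditionally independent centered Gaussian weights, whatever the joint prior on the trees and on the variances of their leaves (Theorem~\ref{th:barrier}).
\item With the tree prior of \cite{source} and correlated Gaussian weights, the ordinary posterior attains the minimax rate $n^{-s/(2s+p)}$ \cite{stone} for all $s>0$ simultaneously (Theorem~\ref{th:minimax}).
\end{itemize}
In fixed dimension, the last rate is also faster than the soft BART rate above, and it holds on Sobolev balls without any prior on the bandwidth. Adaptation without logarithmic loss was previously obtained for block series priors in \cite{gao}.

Section~\ref{sec:model} describes P-BART. Section~\ref{sec:indep} treats independent weights, Section~\ref{sec:corr} treats correlated weights, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

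\section{Probabilistic Bayesian additive regression trees}\label{sec:model}

\subsection{Model}

Let $Q=[0,1]^p$. We observe $Y_i=f_0(X_i)+\xi_i$, $1\le i\le n$, where the $\xi_i$ are iid centered Gaussian variables independent of the $X_i$. Their variance is known, and we normalize it to one. The following is assumed throughout.

\begin{assumption}\label{ass:data}
The $X_i$ are iid on $Q$, with a density bounded between two positive constants. For some $s,\rho>0$, the function $f_0$ belongs to $\cB=\{g:\|g\|_{H^s(Q)}\le\rho\}$.
\end{assumption}

A tree partitions $\R^p$ into rectangles by successive cuts $x_j\le u$ with $u\in[0,1]$. Rectangles may be unbounded or empty. A forest has $T$ trees and $N$ leaves $R_1,\dots,R_N$ in total. Given a fixed probability density $\phis$ on $\R^p$ and weights $\boldsymbol\gamma\in\R^N$, it defines
\[
f=\sum_{k=1}^N\gamma_k\psi_k,\qquad \psi_k=\Psi(\cdot;R_k),\qquad \Psi(x;R)=\int_R\phis(u-x)\,du .
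\]
We set $\Gamma=\sum_k|\gamma_k|$. \emph{Gaussian smoothing} means that $\phis$ is the density of $\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2))$, with all $\sigma_j>0$.

For a prior $\Pi$ and $\eta\in(0,1]$, let $\Pi_{n,\eta}$ be the posterior computed with the likelihood raised to the power $\eta$. The ordinary posterior corresponds to $\eta=1$.

\paragraph{Notations}
The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $Q$, $|\cdot|$ is the Euclidean norm, and $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. We fix an arbitrary closed cube $I\subset(0,1)^p$ with nonempty interior and write $\|\cdot\|_I$ for the norm of $L^2(I)$. The space $\cP_D$ consists of the polynomials of degree at most $D$ in each variable. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the resolution parameters, or on $f_0\in\cB$.

The posterior \emph{contracts at rate} $\zeta_n$ in a norm $\|\cdot\|$ if, for every $M_n\to\infty$,
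\[
\sup_{f_0\in\cB}\E_{f_0}\Pi_{n,\eta}(\|f-f_0\|>M_n\zeta_n)\to0 .
\]
We call $\zeta_n$ a \emph{lower bound} if $\E_{g_n}\Pi_{n,\eta}(\|f-g_n\|\le c\zeta_n)\to0$ for some $c>0$ and some $g_n\in\cB$. The rate is \emph{exact} if both properties hold.

\subsection{Prior distributions}

\begin{assumption}\label{ass:forest}
Given $T\ge1$, the shapes of the trees are iid from a fixed law. Independently at each internal node, the splitting variable is uniform on $\{1,\dots,p\}$ and the cut is uniform on $[0,1]$. One of the following holds.
\begin{enumerate}
\item[(a)] The depth is bounded and equals $p$ with positive probability. For $t\ge1$, $\Pi(T=t)\ge ce^{-Ct\log t}$ and $\Pi(T\ge t)\le Ce^{-ct}$.
\item[(b)] $T$ is fixed, and nodes of depth $d$ split independently with probability $\alpha(1+d)^{-\beta}$, where $0<\alpha<1$ and $\beta>0$.
\end{enumerate}
\end{assumption}

Case (a) covers the forests of \cite[Assumption 5]{source}, and case (b) is the usual BART setting. In both cases $\Pi(N>k)\le Ce^{-ck}$. For (b), this holds because the branching process is dominated by a subcritical one beyond a fixed depth.

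\begin{assumption}\label{ass:weights}
Given the forest, the weights follow one of these laws, whose ingredients do not depend on the forest.
\begin{enumerate}
\item[(L)] They are iid with a density $\pi(t)\ge ce^{-C|t|^C}$, and $\Pi(|\gamma_1|>t)\le Ce^{-t^c}$.
\item[(H$_q$)] For some $1\le q<p+1$, $\gamma_k=\tau Z_k$, where the $Z_k$ are iid $\mathcal N(0,1)$ and $\log\tau$ is independent of them, with a density between $ce^{-Cu^q}$ and $Ce^{-cu^q}$ for $u\ge0$. For $q=1$, we also allow iid weights with a density between $c(1+|t|)^{-C}$ and $C(1+|t|)^{-1-c}$.
\end{enumerate}
\end{assumption}

Gaussian and Laplace weights satisfy (L). Student weights, and Gaussian weights with a common half-Cauchy standard deviation, satisfy (H$_1$). None of these priors depends on $n$, $s$ or $\rho$.

\section{Contraction with independent weights}\label{sec:indep}

\subsection{General smoothing densities}

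\begin{assumption}\label{ass:phi}
The density $\phis$ is even and $\|\phis(\cdot+t)-\phis\|_{L^1(\R^p)}\le C|t|^{1/2}$. For some $\kappa>0$, its Fourier transform satisfies $|\mathcal F\phis(t)|\ge ce^{-C|t|^\kappa}$.
\end{assumption}

\begin{theorem}\label{th:general}
Under Assumptions \ref{ass:data}--\ref{ass:phi}, the posterior contracts in $\|\cdot\|_n$ at rate $(\log n)^{-s/\kappa}$ if $\eta<1$, and at rate $(\log n)^{-s/(2\kappa)}$ if $\eta=1$. The upper tail bounds on $T$ and on the weights are not needed.
\end{theorem}

For an even density, Assumptions 3 and A5.5 of \cite{source}, the latter taken for all small $\varepsilon$, imply Assumption~\ref{ass:phi} with $\kappa=sr_\phi/2$. The two rates are then $(\log n)^{-2/r_\phi}$ and $(\log n)^{-1/r_\phi}$, in place of the corresponding powers of $\log\log n$.

\begin{remark}
Some condition such as evenness is necessary when the cuts lie in $[0,1]$. A product of exponential densities shifted to $[2,\infty)^p$ meets the other requirements, but it makes every tree constant on $Q$.
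\end{remark}

\subsection{Exact rates for Gaussian smoothing}

Write $\Psi_u=\Psi(\cdot;O_u)$, where $O_u$ is an orthant with vertex $u\in Q$ and a fixed orientation. Under Assumption~\ref{ass:forest}(a), we choose the orientation as follows. Fix a shape of depth $p$ with positive probability, and one of its deepest leaves. If the $j$th node on the path to this leaf cuts variable $j$ at $u_j$, the leaf is $O_u$. Under (b), any orientation will do.

A finite set $U\subset Q$ is \emph{$D$-norming} if $\|P\|_\infty\le2\max_U|P|$ for all $P\in\cP_D$. The upper bounds rest on two propositions. The first shows that any norming set of vertices gives optimal approximation, so that the cuts need not be placed precisely. It combines differentiation with respect to a parameter, as in \cite{mhaskar}, with the norming set method of \cite{jsw}.

\begin{proposition}\label{prop:approx}
Consider Gaussian smoothing, set $A=3(p+3)$ and fix an integer $r\ge s$. For all large integers $m$, all $f_0\in\cB$ and all $Am$-norming sets $U$, there is $h=\sum_{u\in U}a_u\Psi_u$ such that
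\[
\|h-f_0\|_2\le Cm^{-s},\qquad \|h\|_{H^r}\le Cm^{r-s},\qquad \sum_u|a_u|\le m^{(p+2)m}.
\]
\end{proposition}

\begin{proposition}\label{prop:mass}
Under Assumptions \ref{ass:data}--\ref{ass:weights} and Gaussian smoothing, for all large $m$,
\[
-\log\Pi(\|f-f_0\|_2\le Cm^{-s})\le
\begin{cases}m^{Cm}&\text{under (L)},\\ Cm^{p+1}\log m&\text{under (H$_q$)}.\end{cases}
\]
\end{proposition}

Balancing the second bound against $nm^{-2s}$ leads to
\[
\varepsilon_n=\left(\frac{\log n}{n}\right)^{s/(2s+p+1)} .
\]

\begin{theorem}\label{th:exact}
Suppose that Assumptions \ref{ass:data}--\ref{ass:weights} hold, with Gaussian smoothing, and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] Under (L), the exact rate in $\|\cdot\|_n$ and in $\|\cdot\|_I$ is $(\log\log n/\log n)^s$.
\item[(ii)] Under (H$_q$), the posterior contracts in $\|\cdot\|_n$ at rate $\varepsilon_n$ provided that
\begin{equation}\label{eq:cases}
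\eta<1,\qquad\text{or}\qquad q\ge p,\qquad\text{or}\qquad \Pi(N>k)\le Ce^{-ck\log k}\ \text{ for all }k\ge1 .
\end{equation}
Otherwise, it contracts at rate $\varepsilon_n\sqrt{\log n}$.
\item[(iii)] If (H$_q$) and \eqref{eq:cases} hold and $q(2s+p+1)>p(p+1)$, then $\varepsilon_n$ is the exact rate in $\|\cdot\|_n$ and in $\|\cdot\|_I$.
\end{enumerate}
\end{theorem}

In particular, when $\log\tau$ has a density proportional to $e^{-|u|^p}$, the ordinary posterior has exact rate $\varepsilon_n$ for every $s>0$. By Assumption~\ref{ass:forest}(b), a single tree is enough. The last condition in \eqref{eq:cases} holds in case (a) when $T-1$ is Poisson.

\subsection{A lower bound for all forest priors}

One might hope to remove the extra dimension by placing the leaves differently, or by giving each leaf its own variance. The next proposition rules this out, even if both are chosen with knowledge of the target.

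\begin{proposition}\label{prop:small}
Consider Gaussian smoothing. For every large $m$, there is $g_m\in\cB$, supported in a subcube of $I$ of side at most $1/m$ and with $\|g_m\|_\infty\le Cm^{p/2-s}$, such that
\[
\Prob\Big(\Big\|\sum_{k=1}^N\tau_kZ_k\psi_k-g_m\Big\|_I\le cm^{-s}\Big)\le\exp(-cm^{p+1}\log m)
\]
for every forest and all $\tau_1,\dots,\tau_N\ge0$, where the $Z_k$ are iid $\mathcal N(0,1)$. The constants and the threshold on $m$ depend only on $p,s,\rho,\boldsymbol\sigma$ and $I$.
\end{proposition}

\begin{theorem}\label{th:barrier}
Suppose that Assumption~\ref{ass:data} holds, with Gaussian smoothing. Give the forest and $(\tau_1,\dots,\tau_N)$ an arbitrary joint prior, and let the $\gamma_k$ be conditionally independent $\mathcal N(0,\tau_k^2)$. If this prior depends on $n$, assume that for large $n$
\begin{equation}\label{eq:zero}
\Pi(\|f\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}.
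\end{equation}
Then, for every $\eta\in(0,1]$, $\varepsilon_n$ is a lower bound in $\|\cdot\|_I$, and hence in $\|\cdot\|_2$.
\end{theorem}

There is no restriction here on the number or depth of the trees. Laplace, Student, horseshoe and Gaussian spike-and-slab weights are all covered, as are tree-specific variances. With Theorem~\ref{th:exact}, this identifies $\varepsilon_n$ as the optimal rate in $\|\cdot\|_I$ over the whole class of priors.

The proof associates a Hankel matrix with $f$. As in Prony's method, each leaf contributes a matrix of bounded rank, while $g_m$ gives a multiple of a permutation matrix. We show that producing such a matrix forces variances of size $m^{cm}$ in $cm^p$ directions. The polynomial argument behind this is related to the singular value bounds of \cite{bt}. The passage from small prior mass to a posterior lower bound follows \cite{castillo}.

\section{Extension to correlated weights}\label{sec:corr}

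\subsection{Prior distribution}

Large independent weights are unlikely to cancel each other. We therefore penalize the roughness of $f$ instead of the size of its weights, in the spirit of smoothing spline priors \cite{wahba}. For each integer $r\ge p$, give $H^r(Q)$ its usual inner product and fix a constant $J_r$ such that
\begin{equation}\label{eq:J}
\min_{P\in\cP_D}\|v-P\|_{H^p}\le J_rD^{p-r}\|v\|_{H^r}\qquad(v\in H^r(Q),\ D\ge1).
\end{equation}
Such constants exist by Lemma~\ref{lem:poly}(i). Draw $r$, independently of the forest, from any law with infinite support in $\{p,p+1,\dots\}$. Then draw
\begin{equation}\label{eq:corr}
\boldsymbol\gamma\sim\mathcal N\Big(0,\ \frac{T^{2r/p}}{nJ_r^2}\,\Omega_r^+\Big),\qquad \Omega_r=\big(\langle\psi_k,\psi_l\rangle_{H^r}\big)_{k,l\le N},
\end{equation}
where $+$ denotes the pseudo-inverse. This prior depends on $n$, but not on the data, $s$ or $\rho$. Given the forest and $r$, it is conjugate.

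\subsection{Minimax contraction}

\begin{theorem}\label{th:minimax}
Suppose that Assumptions \ref{ass:data} and \ref{ass:forest}(a) hold, with $\Pi(T=t)\ge ce^{-Ct}$ and Gaussian smoothing, and let the weights follow \eqref{eq:corr}. For all $s,\rho>0$ and $\eta\in(0,1]$, the posterior contracts at rate $n^{-s/(2s+p)}$ in $\|\cdot\|_n$ and in $\|\cdot\|_I$.
\end{theorem}

If $r\ge p$ is fixed instead, the same proof covers $0<s\le r$, and $J_r$ may be replaced by $1$ in \eqref{eq:corr}. Note that this prior satisfies \eqref{eq:zero}, since $\|f\|_\infty\le Cn^{-1/2}$ with probability bounded away from zero. It therefore escapes Theorem~\ref{th:barrier} only through the correlation of the weights.

\section{Conclusion}\label{sec:concl}

A fixed smoothing scale does not prevent P-BART from being minimax and adaptive. With Gaussian smoothing and the same prior on the trees, the law of the weights decides between a logarithmic rate, a polynomial rate with one extra dimension, and the minimax rate.

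Some questions remain. When $q(2s+p+1)\le p(p+1)$, our upper bound under (H$_q$) is in the empirical norm, while our lower bound is only in $L^2$. We do not claim that Theorem~\ref{th:general} is sharp. We have also kept $p$ fixed and the noise variance known, and we have not studied the cost of sampling the posterior.

\begin{thebibliography}{99}\small
\bibitem{source} S. Alkhoury, M. Clausel, E. Devijver, E. Gaussier and A. Seiller. Ensembles of probabilistic regression trees. arXiv:2406.14033, 2024.
\bibitem{prtree} S. Alkhoury, E. Devijver, M. Clausel, M. Tami, E. Gaussier and G. Oppenheim. Smooth and consistent probabilistic regression trees. \emph{NeurIPS} 33, 2020.
\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{bpy} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 2019.
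\bibitem{castillo} I. Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{bart} H. Chipman, E. George and R. McCulloch. BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 2010.
\bibitem{cdl} A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{dommel} P. Dommel and R. Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274, 2025.
\bibitem{gao} C. Gao and H. Zhou. Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44, 2016.
\bibitem{ggv} S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
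\bibitem{jeong} S. Jeong and V. Ro\v{c}kov\'a. The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{jsw} K. Jetter, J. St\"ockler and J. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68, 1999.
\bibitem{lin} H. Lin and M. Reimherr. Fixed-Gaussian spectral algorithms: minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870, 2025.
\bibitem{linero} A. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{mhaskar} H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{rockova} V. Ro\v{c}kov\'a and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48, 2020.
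\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{vvz} A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{wahba} G. Wahba. Improper priors, spline smoothing and the problem of guarding against model errors in regression. \emph{J. R. Stat. Soc. B} 40, 1978.
\end{thebibliography}

\appendix

\section{Technical lemmas}

In the appendices, we write
\[
\omega(x)=\sum_{j=1}^p\frac{x_j^2}{2\sigma_j^2},\qquad \partial=\partial_1\cdots\partial_p,\qquad \Delta=\{z\in\mathbb C^p:\max_j|z_j|\le2\}.
\]

\subsection{From prior mass to contraction}

The first lemma adapts the arguments of \cite{ggv,bpy} to our setting.

\begin{lemma}\label{lem:post}
Let $\zeta_n\to0$ and $n\zeta_n^2\to\infty$. Suppose that $\Pi(\|f-f_0\|_2\le C\zeta_n)\ge e^{-Cn\zeta_n^2}$ for all large $n$ and all $f_0\in\cB$.
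\begin{enumerate}
\item[(i)] For all large $M$ and $n$, every $f_0\in\cB$ and every event $\cA$, $\E_{f_0}\Pi_{n,\eta}(\cA)\le C/M+e^{Mn\zeta_n^2}\Pi(\cA)$.
\item[(ii)] The posterior contracts in $\|\cdot\|_n$ at rate $\zeta_n$ if $\eta<1$, and at rate $\sqrt{\zeta_n}$ if $\eta=1$.
\item[(iii)] Let $\eta=1$ and $\bar\zeta_n\ge\zeta_n$. Suppose that for each $M$ there are a constant $C_M$ and events $\cG_n$, with $\Pi(\cG_n^c)\le e^{-2Mn\zeta_n^2}$ for large $n$, that have the following property. With design probability tending to one uniformly in $f_0$, the set $\cG_n\cap\{\|f-f_0\|_n\le1\}$ lies within $\|\cdot\|_n$-distance $C_M\bar\zeta_n$ of a union of at most $e^{C_Mn\bar\zeta_n^2}$ linear spaces of dimension at most $C_Mn\bar\zeta_n^2$. Then the posterior contracts in $\|\cdot\|_n$ at rate $\bar\zeta_n$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
Identify functions with their vectors of values at the design. The log-likelihood ratio is $\ell(f)=\langle\xi,f-f_0\rangle-\frac n2\|f-f_0\|_n^2$. By Jensen's inequality, for any event $\cA_0$ of positive mass,
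\begin{equation}\label{eq:jensen}
\int e^{\eta\ell}\,d\Pi\ge\Pi(\cA_0)\exp\Big(\eta\int\ell\,d\Pi(\cdot\mid\cA_0)\Big).
\end{equation}
Take for $\cA_0$ the ball in the hypothesis. The last integral has absolute mean at most $Cn\zeta_n^2$. By Markov's inequality, the left side is at least $e^{-Mn\zeta_n^2}$ outside an event of probability $C/M$. Hence, for any test $\varphi$ and any $\cA$ that may depend on the design $X$,
\begin{equation}\label{eq:master}
\E_{f_0}\Pi_{n,\eta}(\cA)\le\frac CM+\E_{f_0}\varphi+e^{Mn\zeta_n^2}\,\E\int_{\cA}\E_{f_0}\big[e^{\eta\ell(f)}(1-\varphi)\mid X\big]\,d\Pi .
\end{equation}
We always let $n\to\infty$ first and then $M\to\infty$. Since $\E_{f_0}[e^{\eta\ell(f)}\mid X]=\exp(-\eta(1-\eta)n\|f-f_0\|_n^2/2)$, the choice $\varphi=0$ proves (i), and (ii) for $\eta<1$.

For $\eta=1$, the integrand in \eqref{eq:master} is the type II error at $f$. Let $b=M_n\sqrt{\zeta_n}$, which we may assume to be at most one, and reject when $|Y-f_0|^2>n+nb^2/2$. Under $f$ with $\|f-f_0\|_n\ge b$, acceptance implies $|\xi|^2\le n-nb^2/4$ or $2\langle\xi,f-f_0\rangle\le-n\|f-f_0\|_n^2/4$. Both types of error are thus at most $2e^{-cnb^4}$, and $nb^4=M_n^4n\zeta_n^2$. This proves (ii).

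For (iii), part (ii) allows us to discard $\{\|f-f_0\|_n>1\}$, and part (i) allows us to discard $\cG_n^c$. Put $b=M_n\bar\zeta_n$ and add $f_0$ to each of the linear spaces $V$. Reject when some orthogonal projection satisfies $|P_V(Y-f_0)|\ge\sqrt n\,b/4$. Every remaining $f$ with $\|f-f_0\|_n>b$ has $|P_V(f-f_0)|\ge\sqrt n\,b/2$ for some $V$, once $n$ is large. The chi-square tail bound and a union bound show that both errors are at most $e^{-cnb^2}$. We conclude by \eqref{eq:master}. \eop

\subsection{Polynomials}

\begin{lemma}\label{lem:poly}
Let $D\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For $v\in H^s(Q)$, there is $P\in\cP_D$ with $\|v-P\|_{H^t}\le C_tD^{t-s}\|v\|_{H^s}$ for $0\le t\le s$, and $\|P\|_{H^t}\le C_tD^{t-s}\|v\|_{H^s}$ for $t\ge s$.
\item[(ii)] For $P\in\cP_D$, $\sup_\Delta|P|\le C^D\|P\|_I$.
\item[(iii)] Let $F$ be entire with $|F(z)|\le C_0e^{C_0|z|^2}$. For $D\ge D_0(C_0,p)$, its Taylor polynomial of total degree $D$ at zero approximates it within $D^{-D/3}$ on $\Delta$.
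\item[(iv)] Let $L=7pD$, and divide $Q$ into $L^p$ cells by cutting each coordinate at $(1-\cos(\pi i/L))/2$, $0\le i\le L$. A finite set that meets every cell is $D$-norming. Moreover, $L^p$ iid uniform points meet every cell with probability at least $e^{-(2p+1)L^p}$.
\item[(v)] Let $D=\lceil n^\theta\rceil$ with $0<\theta<1/p$. With probability tending to one, $\|P\|_I\le C\|P\|_n$ for all $P\in\cP_D$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(i) Extend $v$ boundedly to an $H^s$ function supported in $[-2,2]^p$, and substitute $x_j=3\cos\vartheta_j$. This map is a local diffeomorphism over $[-2,2]^p$, so we obtain a periodic $H^s$ function that is even in each variable. Its cosine series truncated at $D$ is a polynomial in $x$, and Parseval's identity gives both bounds.

(ii) Expand $P$ in the orthonormal tensor Legendre basis of $L^2(I)$. By the three-term recurrence, its $(D+1)^p$ elements are bounded by $C^D$ on $\Delta$.

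(iii) Apply Cauchy's estimate to $t\mapsto F(tz)$ on $|t|=\sqrt D$. The homogeneous term of degree $k$ is at most $C^DD^{-k/2}$ on $\Delta$. Now sum over $k>D$.

(iv) Under $x_j=(1-\cos\vartheta_j)/2$, $P$ becomes a trigonometric polynomial of degree $D$ in each variable. By Bernstein's inequality, its oscillation on a cell is at most $(pD\pi/L)\|P\|_\infty\le\|P\|_\infty/2$. This proves the first claim. For $0\le i<L$, the $i$th interval has length
\[
l_i=\sin\frac{\pi(2i+1)}{2L}\,\sin\frac{\pi}{2L}\ge\frac{\min(i+1,L-i)}{L^2}\ge\frac{(i+1)(L-i)}{L^3},
\]
so $\prod_i(Ll_i)\ge(L!/L^L)^2\ge e^{-2L}$. With $t=L^p$, the required probability is $t!$ times the product of the cell volumes. It is therefore at least $t!\,t^{-t}e^{-2pt}\ge e^{-(2p+1)t}$.

(v) Enlarging $I$, assume that $I=[3t,1-3t]^p$, and let $I'=[t,1-t]^p$. For an integer $a$, define
\[
W(x)=\prod_{j=1}^p\Prob\Big(2t\le\frac{\mathrm{Bin}(aD,x_j)}{aD}\le1-2t\Big)\in\cP_{aD}.
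\]
We have $0\le W\le1$ on $Q$. By Hoeffding's inequality, $W\ge1/2$ on $I$ for large $n$, and $W\le e^{-2t^2aD}$ on $Q\setminus I'$. For a large fixed $a$, part (ii) thus gives $|WP|\le\|P\|_I\le2\|WP\|_2$ on $Q\setminus I'$. The orthonormal Legendre polynomials of $Q$ are uniformly bounded on $I'$, so $|WP|^2\le CD^p\|WP\|_2^2$ on $I'$, and hence on all of $Q$.

We now use the matrix Chernoff bound \cite[Theorem 1]{cdl}. If $\|v\|_\infty^2\le K\,\E v(X_1)^2$ on a space of dimension $d$, then $\|v\|_n^2\ge\frac12\E v(X_1)^2$ on the whole space with probability at least $1-2de^{-cn/K}$. Apply this to $W\cP_D$ with $K=CD^p$. It gives $\|P\|_I\le2\|WP\|_2\le C\|WP\|_n\le C\|P\|_n$. \eop

The standard normal distribution function $\Phi$ is entire, with $|\Phi(z)|\le Ce^{|z|^2}$. For Gaussian smoothing, part (iii) therefore applies uniformly to all leaves, and for large $D$
\begin{equation}\label{eq:taylor}
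\min_{P\in\cP_D}\|f-P\|_\infty\le\Gamma D^{-D/3}.
\end{equation}

\subsection{Prior mass near a function built on a grid}

For $B\ge2$, let $\pi_*(N_0,B)$ be the infimum of the conditional probability that $\max_k|\gamma_k-a_k|\le1/B$, over forests with at most $N_0$ leaves and vectors with $\max_k|a_k|\le B$. Then
\begin{equation}\label{eq:leaf}
-\log\pi_*(N_0,B)\le
\begin{cases}N_0B^C&\text{under (L)},\\ CN_0\log B+C(\log B)^q&\text{under (H$_q$)}.\end{cases}
\end{equation}
For iid weights, this follows by integrating the lower bound on the density. For a common scale, restrict $\tau$ to $[B,eB]$. Each weight then lies in its interval with probability at least $cB^{-2}$.

\begin{lemma}\label{lem:grid}
Suppose that Assumptions \ref{ass:forest}--\ref{ass:phi} hold. Let $U=U_1^p$, where $U_1\subset[0,1]$ has $L\ge2$ points. Let $h=\sum_{u\in U}a_u\Psi_u$ and $B\ge\max(L,\sum_u|a_u|)$. Then
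\[
\Pi(\|f-h\|_\infty\le1/B)\ge e^{-CL^p\log B}\,\pi_*(CL^p,B^C).
\]
\end{lemma}

\noindent{\bf Proof.}
We first represent $h$ by a forest with $N\le CL^p$ leaves and weights bounded by $B$. In case (a), use one tree per $u$, with weight $a_u$ on $O_u$ and zero on the other leaves. In case (b), enlarge $U_1$ to $2^l-1$ points, with $l$ minimal. One complete tree of depth $pl$ produces the resulting grid, and $\sum_ua_u1_{O_u}$ is constant on each of its cells. The other trees have no split and weight zero. In both cases, the chosen number of trees, shapes and splitting variables have probability at least $e^{-CL^p\log L}$.

Now move each cut and each weight by at most $\delta$. Each leaf changes only inside $2p$ slabs of width $2\delta$. The $\phis$-mass of such a slab is at most the $L^1$ distance between $\phis$ and its translate by $2\delta$ across the slab, hence at most $C\delta^{1/2}$. Thus $\|f-h\|_\infty\le N\delta+CNB\delta^{1/2}\le1/B$ for $\delta=B^{-C'}$ with $C'$ large. The cuts lie in the required intervals with probability at least $\delta^N$, and the weights with probability at least $\pi_*(N,B^{C'})$. \eop

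\subsection{Localized test functions}\label{sec:bumps}

Write $I=x^0+[0,l]^p$ and fix a nonzero $\chi\in C_c^\infty((0,1)^p)$. For $k\in\{0,\dots,2m-2\}^p$, set
\[
\chi_k(x)=\chi\big(2m(x-x^0)/l-k\big),\qquad w_k=m^{-p/2}\,\partial(e^\omega\chi_k).
\]
The $w_k$ are supported in disjoint subcubes of $I$ of side $l/(2m)$, and their derivatives of order $j\ge0$ are bounded by $C_jm^{j+p/2}$. Since $\chi$ has compact support, $\partial\chi\ne0$. The leading term $m^{-p/2}e^\omega\partial\chi_k$ thus has $L^2$ norm of order one, and the other terms have norm $O(1/m)$. For large $m$ and all coefficient vectors $a$, it follows that
\begin{equation}\label{eq:bumps}
c|a|\le\Big\|\sum_ka_kw_k\Big\|_I\le C|a|,\qquad \Big\|\sum_ka_kw_k\Big\|_{H^s}\le Cm^s|a|.
\end{equation}
The last bound holds for integer orders because the supports are disjoint, and for other orders by interpolation.

\section{Proof of Theorem~\ref{th:general}}

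The transform $\mathcal F\phis$ is real, continuous, positive at zero and nowhere zero, so it is positive. Hence $Sv=(\phis*v)|_Q$, with $v$ extended by zero, defines a positive self-adjoint operator on $L^2(Q)$.

For large $m$, truncate the Fourier transform of an extension of $f_0$ to the ball of radius $m$, and let $f_m$ be the restriction of the result to $Q$. Then $\|f_m-f_0\|_2\le Cm^{-s}$. Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\langle f_m,v\rangle^2\le W\langle Sv,v\rangle\qquad(v\in L^2(Q)),\qquad W=e^{Cm^\kappa}.
\]
Take $t=m^{-2s}/W$ and $v=(S+t)^{-1}f_m$. Then
\[
\langle Sv,v\rangle+t\|v\|_2^2=\langle f_m,v\rangle\le W/4+\langle Sv,v\rangle .
\]
Consequently $\|v\|_2\le Wm^s$ and $\|f_m-Sv\|_2=t\|v\|_2\le m^{-s}$.

Let $E_L$ be the orthogonal projection that averages over the $L^p$ cubes of side $1/L$. For $g\in L^2(Q)$ and $F=\phis*g$, the inequalities of Jensen and Young give
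\[
\|(\mathrm{Id}-E_L)Sg\|_2^2\le L^p\int_{[-1/L,1/L]^p}\|F(\cdot+y)-F\|_{L^2(\R^p)}^2\,dy\le CL^{-1}\|g\|_2^2 .
\]
Taking adjoints, $\|S(\mathrm{Id}-E_L)\|\le CL^{-1/2}$. With $L=\lceil W^2m^{4s}\rceil$, the function $h=SE_Lv$ therefore satisfies $\|h-f_0\|_2\le Cm^{-s}$.

By evenness, $S1_R=\Psi(\cdot;R)$ for each of these cubes $R$, and $1_R$ is almost everywhere a signed sum of $2^p$ orthant indicators. Thus $h$ has the form required by Lemma~\ref{lem:grid}, with $B=e^{Cm^\kappa}$. That lemma and \eqref{eq:leaf} yield
\[
\Pi(\|f-f_0\|_2\le Cm^{-s})\ge\exp(-e^{Cm^\kappa}).
\]
For $m=(c\log n)^{1/\kappa}$ with $c$ small, this is at least $e^{-\sqrt n}$. Lemma~\ref{lem:post}(ii) completes the proof. \eop

\section{Proof of Theorem~\ref{th:exact}}

We prove the two propositions, then the upper bounds in $\|\cdot\|_n$, and finally exactness. The last step uses Theorem~\ref{th:barrier}, which is proved independently in Appendix~\ref{app:barrier}.

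\subsection{Proof of Proposition~\ref{prop:approx}}

Apply Lemma~\ref{lem:poly}(i) to $e^\omega f_0$. We get $P\in\cP_m$ such that $h_0=e^{-\omega}P$ satisfies $\|h_0-f_0\|_2\le Cm^{-s}$ and $\|h_0\|_{H^r}\le Cm^{r-s}$. By Lemma~\ref{lem:poly}(ii), the coefficients of $P$ are at most $C^m$.

Since $\Psi_u(x)=\prod_j\Phi(\pm(u_j-x_j)/\sigma_j)$, there is a constant $c_0\ne0$ such that
\[
e^{\omega(u)}\,\partial_{u_1}\cdots\partial_{u_p}\Psi_u(x)=c_0\,e^{-\omega(x)}\exp\Big(\sum_ju_jx_j/\sigma_j^2\Big).
\]
On entire functions of $u$, define the functional
\[
\cL F=c_0^{-1}\big[P(\sigma_1^2\partial_1,\dots,\sigma_p^2\partial_p)(e^\omega\partial F)\big](0).
\]
It maps $u\mapsto\Psi_u(x)$ to $h_0(x)$. For large $m$, Cauchy's estimates give
\[
|\cL F|\le C^m(m!)^p\sup_\Delta|F|\le m^{(p+1)m}\sup_\Delta|F|.
\]

Let $D=Am$. For real $F\in\cP_D$, Lemma~\ref{lem:poly}(ii) and the norming property imply $|\cL F|\le m^{(p+2)m}\max_U|F|$ for large $m$. By the Hahn--Banach theorem, there are real $a_u$ with $\sum_u|a_u|\le m^{(p+2)m}$ such that $\cL F=\sum_ua_uF(u)$ on $\cP_D$. This identity extends to complex coefficients by linearity.

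Put $h=\sum_ua_u\Psi_u$. For $x\in\Delta$, apply the identity to the Taylor polynomial of $u\mapsto\Psi_u(x)$. Lemma~\ref{lem:poly}(iii) gives
\[
\sup_\Delta|h-h_0|\le2m^{(p+2)m}D^{-D/3}\le2m^{-m}.
\]
By Cauchy's estimates, $\|h-h_0\|_{H^r}\le Cm^{-m}$. Hence $h$ inherits both bounds from $h_0$. \eop

\subsection{Proof of Proposition~\ref{prop:mass}}

By Lemma~\ref{lem:poly}(iv), there is an $Am$-norming tensor grid with $L=7pAm$ points per coordinate. Take $h$ from Proposition~\ref{prop:approx}. The Gaussian density satisfies Assumption~\ref{ass:phi}, so Lemma~\ref{lem:grid} applies with $B=m^{(p+2)m}$. Under (L), \eqref{eq:leaf} gives the bound $m^{Cm}$. Under (H$_q$), it gives $Cm^{p+1}\log m+C(m\log m)^q$, and the first term dominates because $q<p+1$. \eop

\subsection{Upper bounds in the empirical norm}

Under (L), take $m=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, so that $m^{Cm}\le\sqrt n$. Under (H$_q$), take $m=\lceil\varepsilon_n^{-1/s}\rceil$, so that $m^{p+1}\log m\asymp n\varepsilon_n^2$. By Proposition~\ref{prop:mass}, Lemma~\ref{lem:post} applies with $\zeta_n=(\log\log n/\log n)^s$ and $\zeta_n=\varepsilon_n$, respectively. This settles $\eta<1$. For $\eta=1$, we construct the events required by Lemma~\ref{lem:post}(iii).

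\paragraph{Light tails}
The tail bound on $N$ at $n^2$ and a union bound over the weights give $\Pi(\Gamma>n^{C_1})\le e^{-n}$ for some $C_1$ and large $n$. By \eqref{eq:taylor}, the set $\cG_n=\{\Gamma\le n^{C_1}\}$ lies within uniform distance $1/n$ of $\cP_{D_n}$, where $D_n=\lceil C\log n/\log\log n\rceil$. This single space suffices.

\paragraph{Heavy tails}
Under (H$_q$), we have
\begin{equation}\label{eq:tail}
\Pi(\log\Gamma>u)\le Ce^{-cu^q}\qquad(u\ge0).
\end{equation}
For a common scale, this follows from the tail of $\log\tau$, because $\sum_{k\le N}|Z_k|$ has an exponential moment. For iid weights, $\E\Gamma^a\le\E N\,\E|\gamma_1|^a<\infty$ for small $a>0$.

If $q\ge p$, take $\cG_n=\{\log\Gamma\le C_M(n\varepsilon_n^2)^{1/p}\}$ and $D=\lceil(n\varepsilon_n^2)^{1/p}\rceil$. Then \eqref{eq:tail} controls $\Pi(\cG_n^c)$. By \eqref{eq:taylor}, $\cG_n$ eventually lies within $1/n$ of $\cP_D$, whose dimension is $O(n\varepsilon_n^2)$.

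For general $q$, take $\cG_n=\{\Gamma\le e^n,\ N\le N_n\}$. Here $N_n=\lceil C_Mn\varepsilon_n^2/\log n\rceil$ if the last condition of \eqref{eq:cases} holds, and $N_n=\lceil C_Mn\varepsilon_n^2\rceil$ otherwise. In both cases $\Pi(\cG_n^c)\le e^{-2Mn\varepsilon_n^2}$ for large $C_M$ and $n$.

Discard empty leaves, pad with zero weights to obtain $N_n$ rectangles, and specify which endpoints are infinite. There are at most $4^{pN_n}$ choices. Replace each $\psi_k(x)$ by its Taylor polynomial of degree $n$ in its finite endpoints. By Lemma~\ref{lem:poly}(iii), used in at most $2p$ variables, this changes $f$ by at most $1/n$. The new values $\tilde f(X_i)$ are polynomials of degree at most $n+1$ in $v=(2p+1)N_n$ parameters. On $\{\|f-f_0\|_n\le1\}$, the signs of
\[
\tilde f(X_i)-f_0(X_i)-j/n,\qquad 1\le i\le n,\quad j\in\mathbb Z,\quad |j|\le n^2,
\]
determine every $f(X_i)$ within $3/n$. By Warren's theorem in the form given in \cite{gj}, $S\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(8edS/v)^v$ sign vectors in $\{-1,0,1\}^S$. We obtain a $3/n$-net with at most $e^{CN_n\log n}$ points. The lines spanned by these points satisfy Lemma~\ref{lem:post}(iii), with $\bar\zeta_n=\varepsilon_n$ or $\varepsilon_n\sqrt{\log n}$ according to the choice of $N_n$.

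\subsection{End of the proof}

Choose $1/(2s+p+1)<\theta<1/p$. In case (iii), require also that $\theta q>(p+1)/(2s+p+1)$, which is possible by hypothesis. Let $D=\lceil n^\theta\rceil$. By the tail bounds above and Lemma~\ref{lem:post}(i), the expected posterior mass of $\{\Gamma>e^D\}$ tends to zero uniformly on $\cB$.

If $\Gamma\le e^D$, then $f$ is within $1/n$ of $\cP_D$ by \eqref{eq:taylor}. Also, $\|f_0-P_0\|_2\le CD^{-s}$ for some $P_0\in\cP_D$. By Markov's inequality, $\|f_0-P_0\|_n\le D^{-s}\log n=o(\varepsilon_n)$ with probability tending to one. Lemma~\ref{lem:poly}(v) then shows that, with probability tending to one uniformly on $\cB$,
\[
\|f-f_0\|_I\le C\|f-f_0\|_n+o(\varepsilon_n)\qquad\text{for all $f$ with }\Gamma\le e^D .
\]
Our upper bounds thus pass from $\|\cdot\|_n$ to $\|\cdot\|_I$, and it suffices to prove the lower bounds in $\|\cdot\|_I$.

Under (L), use the functions $w_k$ of Section~\ref{sec:bumps} with $m=D_n$. Their number exceeds $\dim\cP_{D_n}$, so some nonzero combination is orthogonal to $\cP_{D_n}$ in $L^2(I)$. By \eqref{eq:bumps}, it can be scaled to a function $g_n\in\cB$ with $\|g_n\|_I\ge cD_n^{-s}$. Every $f$ with $\Gamma\le n^{C_1}$ then has $\|f-g_n\|_I\ge cD_n^{-s}-1/n$. Lemma~\ref{lem:post}(i) gives the lower bound.

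Under (H$_q$) with a common scale, the lower bound is Theorem~\ref{th:barrier}. The iid weights allowed in (H$_1$) need not be Gaussian mixtures, so we compare them with such weights. Their density is at most $C_2\ge1$ times a Student density, and Student laws are Gaussian scale mixtures. Proposition~\ref{prop:small}, applied on $\{N\le N_0\}$, gives
\[
\Pi(\|f-g_m\|_I\le cm^{-s})\le\Pi(N>N_0)+C_2^{N_0}e^{-cm^{p+1}\log m}.
\]
With $N_0=\lfloor c'm^{p+1}\log m\rfloor$ and $c'$ small, we obtain \eqref{eq:priorsmall} below. Condition \eqref{eq:zero} holds because the density is bounded below near zero. Section~\ref{sec:endbarrier} uses only these two properties of the prior, so the lower bound follows. \eop

\section{Proof of Theorem~\ref{th:barrier}}\label{app:barrier}

\subsection{Proof of Proposition~\ref{prop:small}}

Let $G=\sum_k\tau_kZ_k\psi_k$ and $d=m^p$.

\medskip\noindent{\bf Step 1: a Hankel matrix.}
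With $w_k$ as in Section~\ref{sec:bumps}, set $\lambda_k(v)=\int_Ivw_k$. By \eqref{eq:bumps} and duality, $|\lambda(v)|\le C\|v\|_I$. Identify $\cP_{m-1}$ with the Euclidean space $\R^d$ through the monomial coefficients, and define
\[
H_v(a,b)=\sum_{k,k'\in\{0,\dots,m-1\}^p}a_kb_{k'}\,\lambda_{k+k'}(v).
\]
Each $\lambda_k(v)$ occurs at most $d$ times in this matrix, so its Frobenius norm satisfies $\|H_v\|_F\le\sqrt d\,|\lambda(v)|$.

Let $k^*=(m-1,\dots,m-1)$, $t=c_1m^{-s}$ and $g_m=tw_{k^*}/\|w_{k^*}\|_2^2$. For small $c_1$, this function lies in $\cB$ and has the stated support and supremum bound. Moreover, $H_{g_m}=t\mathsf J$, where $\mathsf J=(1_{\{k+k'=k^*\}})$ is a permutation matrix. If $c$ is small, then on the event $\cA=\{\|G-g_m\|_I\le cm^{-s}\}$ we have
\begin{equation}\label{eq:event}
|\lambda(G-g_m)|\le t/4\le1,\qquad \|H_G-t\mathsf J\|_F\le t\sqrt d/4 .
\end{equation}

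\noindent{\bf Step 2: the contribution of one leaf.}
For a leaf $\psi$, the function $e^\omega\partial\psi$ is a product of $p$ factors. The $j$th factor is a linear combination of at most two exponentials $e^{ux_j/\sigma_j^2}$, one for each finite endpoint $u\in[0,1]$. Integration by parts gives $\lambda_k(\psi)=(-1)^pm^{-p/2}\int e^\omega(\partial\psi)\chi_k$. Since the $\chi_k$ are translates of $\chi_0$ on a lattice of mesh $l/(2m)$, there are real numbers $c_z$ such that
\[
\lambda_k(\psi)=\sum_{z\in\mathcal Z}c_zz^k,\qquad H_\psi(a,b)=\sum_{z\in\mathcal Z}c_z\,a(z)b(z).
\]
Allowing zero coefficients, we may take $\mathcal Z$ to be a product of $p$ two-point subsets of $[1,1+C/m]$. The constant $C$ does not depend on the leaf.

Let $E_1\subset\cP_{m-1}$ be the space of multiples of $(z_1-1)^{\lfloor m/4\rfloor}$. Its codimension is at most $d/4$. Take $b\in E_1$ with $|b|=1$. On the polydisc $\max_j|z_j-1|\le1$, we have $|b(z)|\le\sqrt d\,2^{pm}\le C^m$. The Schwarz lemma improves this to $|b(z)|\le C^m|z_1-1|^{\lfloor m/4\rfloor}$. Cauchy's estimates with radius $1/m$ then give
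\[
\sup_{[1,1+C/m]^p}|\partial_1^{\nu_1}\cdots\partial_p^{\nu_p}b|\le C^mm^{-m/4},\qquad\nu\in\{0,1\}^p .
\]
Let $\sum_{\nu\in\{0,1\}^p}\tilde b_\nu z^\nu$ interpolate $b$ on $\mathcal Z$. The coefficients of its Newton form are divided differences, which are averages of the derivatives just bounded. Hence $|\tilde b_\nu|\le\delta:=m^{-m/5}$ for large $m$, however close the points of $\mathcal Z$ are. It follows that, for every $a$,
\[
|H_\psi(a,b)|=\Big|\sum_\nu\tilde b_\nu H_\psi(a,z^\nu)\Big|\le\delta\sum_\nu|H_\psi(a,z^\nu)| .
\]
Square this inequality for $\psi=\psi_k$, multiply by $\tau_k^2$ and sum over the leaves. By independence of the weights,
\begin{equation}\label{eq:var}
\operatorname{Var}H_G(a,b)\le2^p\delta^2\sum_{\nu\in\{0,1\}^p}\operatorname{Var}H_G(a,z^\nu)\qquad(b\in E_1,\ |b|=1).
\end{equation}

\noindent{\bf Step 3: a dichotomy.}
We have $H_G(a,z^\nu)=\langle a,V_\nu\rangle$, where $V_\nu=(\lambda_{k+\nu}(G))_k$ is a centered Gaussian vector in $\R^d$.

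Suppose first that the covariance of some $V_\nu$ has at least $d/2^{p+2}$ eigenvalues larger than $1/\delta$. By \eqref{eq:event}, $V_\nu$ lies in a fixed unit ball on $\cA$. Its coordinates along the corresponding eigenvectors are independent, and each lies in a given interval of length two with probability at most $\sqrt\delta$. Therefore
\[
\Prob(\cA)\le\delta^{d/2^{p+3}}\le\exp(-cm^{p+1}\log m).
\]

Otherwise, let $E_2$ be the orthogonal complement of all the eigenvectors with eigenvalue larger than $1/\delta$, for all $\nu$. Its codimension is at most $d/4$. By \eqref{eq:var}, $\operatorname{Var}H_G(a,b)\le4^p\delta$ for unit vectors $a\in E_2$ and $b\in E_1$. Let $P_1,P_2$ be the orthogonal projections onto $E_1,E_2$. As $\mathsf J$ is orthogonal,
\[
\|P_2\mathsf JP_1\|_F^2\ge\dim E_1+\dim E_2-d\ge d/2 .
\]
On $\cA$, \eqref{eq:event} thus gives $\|P_2H_GP_1\|_F\ge t\sqrt d/4$. In fixed orthonormal bases of $E_2$ and $E_1$, one of at most $d^2$ centered Gaussian entries must then have absolute value at least $t/(4\sqrt d)$. Hence
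\[
\Prob(\cA)\le2d^2\exp\Big(-\frac{t^2}{32\cdot4^p\,d\,\delta}\Big)\le\exp(-m^{p+2})
\]
for large $m$, because $1/\delta=m^{m/5}$ exceeds every fixed power of $m$. \eop

\subsection{End of the proof}\label{sec:endbarrier}

If the prior does not depend on $n$, choose $N_0$ with $\Pi(N\le N_0,\ \max_k\tau_k\le N_0)>0$. Then $\Pi(\|f\|_\infty\le\varepsilon_n)\ge c\varepsilon_n^{N_0}$, so \eqref{eq:zero} holds in every case. Integrating Proposition~\ref{prop:small} over the forest and the variances gives, for large $m$,
\begin{equation}\label{eq:priorsmall}
\Pi(\|f-g_m\|_I\le cm^{-s})\le\exp(-cm^{p+1}\log m).
\end{equation}

Take $m=\lceil K\varepsilon_n^{-1/s}\rceil$, with a constant $K\ge1$ to be chosen, and $f_0=g_m$. Since $n/m^p\to\infty$, the support of $g_m$ contains at most $Cn/m^p$ design points with probability tending to one. On this event $\|g_m\|_n\le Cm^{-s}\le C\varepsilon_n$.

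Apply \eqref{eq:jensen} with $\cA_0=\{\|f\|_\infty\le\varepsilon_n\}$. Given such a design, the integral in the exponent is Gaussian, with mean at least $-Cn\varepsilon_n^2$ and variance at most $Cn\varepsilon_n^2$. With probability tending to one, the posterior denominator is thus at least $e^{-C_3n\varepsilon_n^2}$, where $C_3$ does not depend on $K$. Since $\E_{f_0}e^{\eta\ell(f)}\le1$, \eqref{eq:priorsmall} yields
\[
\E_{g_m}\Pi_{n,\eta}(\|f-g_m\|_I\le cm^{-s})\le o(1)+\exp\big((C_3-c'K^{p+1})\,n\varepsilon_n^2\big).
\]
For a large fixed $K$, the right side tends to zero, and $m^{-s}\asymp\varepsilon_n$. \eop

\section{Proof of Theorem~\ref{th:minimax}}

Put $\zeta_n=n^{-s/(2s+p)}$ and $m=\lceil n^{1/(2s+p)}\rceil$, so that $m^{-s}\asymp\zeta_n$ and $m^p\asymp n\zeta_n^2$. Let $V$ be the span of the $\psi_k$. Given the forest and $r$, \eqref{eq:corr} says that $f$ has the law of
\[
\tau\sum_{i=1}^{\dim V}Z_ie_i,\qquad \tau=\frac{T^{r/p}}{J_r\sqrt n},
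\]
where $(e_i)$ is any $H^r$-orthonormal basis of $V$ and $Z$ is standard Gaussian.

\subsection{Prior concentration}

Fix $r\ge s$ in the support of its prior. Let $L=7pAm$ and require that $T=L^p$. Require also that every tree has the shape and variables that produce a leaf $O_u$, and that the resulting vertices form an $Am$-norming set. The vertices are iid uniform, so Lemma~\ref{lem:poly}(iv) shows that these requirements hold with probability at least $e^{-Cm^p}$.

Condition on $r$ and on such a forest. Then $\tau\asymp m^r/\sqrt n$, and Proposition~\ref{prop:approx} provides $h\in V$ with
\[
\|h-f_0\|_2\le C\zeta_n,\qquad \|h\|_{H^r}^2/\tau^2\le Cnm^{-2s}\le Cm^p .
\]
A Gaussian change of measure, together with the symmetry of centered balls, gives
\[
\Prob(\|f-h\|_2\le C\zeta_n)\ge e^{-\|h\|_{H^r}^2/(2\tau^2)}\,\Prob(\|f\|_2\le C\zeta_n).
\]

Choose the $e_i$ orthogonal in $L^2(Q)$ as well, with $\mu_i=\|e_i\|_2\le1$ nonincreasing. If $i>(D+1)^p$, the span of $e_1,\dots,e_i$ contains some $v\ne0$ that is orthogonal to $\cP_D$ in $L^2(Q)$. By Lemma~\ref{lem:poly}(i), $\mu_i\|v\|_{H^r}\le\|v\|_2\le CD^{-r}\|v\|_{H^r}$. Hence $\mu_i\le Ci^{-r/p}$ for all $i$.

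The depth is bounded, so $\dim V\le N_0$ for an integer $N_0\asymp m^p$, and $\tau\mu_i\le Cn^{-1/2}(N_0/i)^{r/p}$. If $|Z_i|\le(i/N_0)^{r/p}$ for all $i$, then $\|f\|_2^2\le CN_0/n\le C\zeta_n^2$. This event has probability at least
\[
c^{N_0}\big(N_0!/N_0^{N_0}\big)^{r/p}\ge e^{-Cm^p}.
\]
Altogether $\Pi(\|f-f_0\|_2\le C\zeta_n)\ge e^{-Cn\zeta_n^2}$, and Lemma~\ref{lem:post} applies.

\subsection{End of the proof}

We now let $r$ be random again. Given $M$, define $\cG_n=\{T\le C_Mm^p,\ |Z|^2\le C_M'm^p\}$. By the tail bound on $T$, the bounded depth and the chi-square tail bound, the constants can be chosen so that $\Pi(\cG_n^c)\le e^{-2Mn\zeta_n^2}$. In what follows, constants may depend on $M$ but not on $r$.

Let $D=\lceil C_M^{1/p}m\rceil$. On $\cG_n$, we have $T^{1/p}\le D$. By \eqref{eq:J}, the $H^p$ distance from $f$ to $\cP_D$ is at most
\[
J_rD^{p-r}\tau|Z|\le D^p|Z|/\sqrt n\le CD^p\zeta_n .
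\]
Applying Lemma~\ref{lem:poly}(i) to the remainder, we can write $f=P+v$ with $P\in\cP_D$, $\|v\|_2\le C\zeta_n$ and $\|v\|_{H^p}\le CD^p\zeta_n$.

Divide $Q$ into $D^p$ equal cubes. By a binomial Chernoff bound, each contains at most $Cn/D^p$ design points with probability tending to one. On this event, the Sobolev embedding $H^p\subset L^\infty$, rescaled to each cube, gives
\[
\|v\|_n^2\le CD^{-p}\sum_{\text{cubes }Q'}\sup_{Q'}v^2\le C\big(\|v\|_2^2+D^{-2p}\|v\|_{H^p}^2\big)\le C\zeta_n^2 .
\]
Thus $\cG_n$ lies within $\|\cdot\|_n$-distance $C\zeta_n$ of $\cP_D$, whose dimension is $O(n\zeta_n^2)$. Parts (ii) and (iii) of Lemma~\ref{lem:post} give contraction in $\|\cdot\|_n$ for every $\eta\in(0,1]$.

Finally, write $f_0=P_0+v_0$ with $P_0\in\cP_D$ and $\|v_0\|_2\le C\zeta_n$. Since $1/(2s+p)<1/p$, Lemma~\ref{lem:poly}(v) applies to $P-P_0$. With probability tending to one, for all $f\in\cG_n$,
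\[
\|f-f_0\|_I\le C\big(\|f-f_0\|_n+\|v_0\|_n+\zeta_n\big).
\]
Here $\E\|v_0\|_n^2\le C\zeta_n^2$, and $\E_{f_0}\Pi_{n,\eta}(\cG_n^c)\le O(1/M)+o(1)$ by Lemma~\ref{lem:post}(i). Letting $n\to\infty$ and then $M\to\infty$ proves contraction in $\|\cdot\|_I$. \eop

\end{document}
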